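\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{theo}{Theorem}

\newcommand{\E}{\mathsf{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Vmax}{\mathcal{V}_{\max}}
\newcommand{\Vmin}{\mathcal{V}_{\min}}
\newcommand{\Rns}{\mathcal{R}_{\text{ns}}}
\newcommand{\Rsa}{\mathcal{R}_{\text{sa}}}
\newcommand{\Rop}{\mathcal{R}_{\text{op}}}

\begin{document}
\title{A Single-Round Proof of Convergence for\\ Over-the-Air Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air principal component analysis (AirPCA) learns a subspace from distributed data by gradient descent, with the local gradients summed by a noisy wireless channel. The main theorem of Zhang, Zhu, Wang, Lau and Huang on AirPCA bounds the probability that the descent gets past the saddle points and reaches the optimum region within a given number of rounds. Its proof follows the path for many rounds near each saddle point. This work gives a proof that examines only one round. We subtract from the error function an explicit \emph{escape function}, built from the gradient component along directions of negative curvature. The difference is bounded, and its expectation decreases in every round spent outside the optimum region. One summation then yields the theorem with its original constants and an explicit step-size threshold. The argument needs no coupling, no concentration inequality, and no moment of the data noise beyond the second. It also lowers the guaranteed number of rounds from order $\mu^{-2}$ to order $\mu^{-3/2}$, where $\mu$ is the step-size.
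\end{abstract}

\section{Introduction}

Data collected by edge devices are often too large or too private to be uploaded. Their \emph{principal component analysis} (PCA) can instead be carried out by \emph{stochastic gradient descent} (SGD), in which the devices send only gradients. In the \emph{AirPCA} design of Zhang, Zhu, Wang, Lau and Huang \cite{AirPCA}, these gradients are transmitted simultaneously and added by the channel. The channel noise then serves a purpose, since it pushes the descent away from saddle points. The analysis in \cite{AirPCA} culminates in its Theorem~3, a lower bound on the probability of reaching the optimum region from an arbitrary initial point. The aim of this work is a short, self-contained proof of that theorem.

The difficulty is that, near a saddle point, a single round may increase the expected error. The usual remedy is to study a block of many rounds. Following Ge \emph{et al.} \cite{Ge}, the proof in \cite{AirPCA} replaces the error function by a quadratic over such a block, solves the resulting recursion, and justifies the replacement by martingale concentration. Several simpler treatments of SGD are known. Jin \emph{et al.} \cite{Jin} localize the path and couple two copies of it, using concentration for sub-Gaussian gradient noise. Vlaski and Sayed \cite{Vlaski} avoid concentration by comparing the path with a short-term model, under a fourth-moment bound and a continuity condition on the noise covariance. Chen, Du and Tong \cite{Chen} give a direct hitting-time analysis of Langevin dynamics, also using fourth moments. Each of these proofs still has to control the path throughout a block, and then to join the blocks.

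An alternative is to measure progress by a different function, and this idea has a long history. Pemantle \cite{Pemantle} and Bena\"im \cite{Benaim} construct, from invariant manifolds, a local function that grows near an unstable set. This gives asymptotic avoidance results for vanishing step-sizes. Menz and Schlichting \cite{Menz} obtain a Lyapunov function for a diffusion by modifying a Morse potential near its saddle points. The gradient component along negative curvature appears in the isoperimetric analysis of Zhang, Liang and Charikar \cite{ZLC}. Recently, Ramaswamy and Solanki \cite{RS} used the one-step growth of the squared unstable coordinate near one saddle point. Their estimate relies on that coordinate being comparable to the distance from the saddle point, which need not hold along an AirPCA path. Last, we borrow a device from Davis and Drusvyatskiy \cite{DD}, who analyze first-order stationarity through an envelope with a quadratic penalty and keep its optimizer fixed for one step.

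The new element here is an explicit, globally defined function for which a single-round estimate holds under the assumptions of \cite{AirPCA}. The contributions are as follows.
\begin{itemize}
\item {\bf Escape Function:} We construct a function whose expectation grows by a fixed factor in each round, up to error terms of the same form as those in the ordinary descent inequality. The proof uses Jensen's inequality, one Taylor bound, and the expansion of a square.
\item {\bf Convergence Guarantee:} Subtracting this function from the error gives one descent speed for both saddle and non-stationary regions. This replaces Theorems~1 and~2 of \cite{AirPCA}, neither of which is used, and gives its Theorem~3 by telescoping.
\end{itemize}

Section~\ref{System} recalls the system. Section~\ref{Analysis} presents the construction and the results, and Section~\ref{Conclusion} concludes. All proofs are in the Appendix.

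\section{Over-the-Air PCA System}\label{System}

This section recalls the model of \cite{AirPCA} and isolates the properties of its noise that are needed.

\subsection{AirPCA Algorithm}

A server and $K$ devices minimize the PCA error $F$ over $D\times d$ real matrices. We write such a matrix as a vector $\w\in\mathbb{R}^{2c}$, where $2c=Dd$, and identify $\mathbb{R}^{2c}$ with $\mathbb{C}^c$ for transmission. Inner products are always real. Let $g=\nabla F$ and $\mathcal{H}=\nabla^2F$.

In round $n$, device $k$ computes a local gradient $g(\w_n)+\boldsymbol{\Delta}_k$, where $\boldsymbol{\Delta}_k$ is its \emph{data noise} in that round. It transmits the $i$-th complex entry only if the corresponding sub-channel is strong enough. This happens with probability $\zeta>0$, independently across devices. Let $\mathcal{K}_i$ be the set of devices that transmit entry $i$. The receiver in \cite{AirPCA} presumes this set to be nonempty, so we condition on that event. The server performs the update
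\begin{equation}\label{update}
\w_{n+1}=\w_n-\mu\big(g(\w_n)+\bxi_n\big),\qquad
[\bxi_n]_i=\frac{1}{|\mathcal{K}_i|}\bigg(\frac{\nu z_i}{\sqrt{P_n}}+\sum_{k\in\mathcal{K}_i}[\boldsymbol{\Delta}_k]_i\bigg),\quad 1\le i\le c.
\end{equation}
Here $\mu>0$ is the step-size, $\nu>0$ is a normalization constant, and the \emph{channel noise} samples $z_i\sim\mathcal{CN}(0,\sigma^2)$ are independent, with $\sigma>0$. The receive power $P_n\in[P_{\min},P_{\max}]\subset(0,\infty)$ may depend on the past in any way, which covers adaptive power control. Given the past, the active sets, the channel noise and the data noise are independent of one another. We write $\E_n$ for expectation given the past, which includes $\w_n$ and $P_n$.

\begin{assumption}[Unbiased Estimation]\label{A1}
In every round, $\sum_{k=1}^K\boldsymbol{\Delta}_k=\mathbf{0}$ and $\E_n[\boldsymbol{\Delta}_k\boldsymbol{\Delta}_k^H]\preceq\kappa^2\mathbf{I}$ for a constant $\kappa$.
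\end{assumption}

\subsection{Statistics of the Aggregated Noise}

As in \cite{AirPCA}, define
\begin{equation*}
\Vmax=\frac{\kappa^2}{K\zeta}+\frac{3\nu^2\sigma^2}{K^2\zeta^2P_{\min}},\qquad
\Vmin=\frac{\nu^2\sigma^2}{K^2P_{\max}}\le\Vmax .
\end{equation*}
The wireless model enters the analysis only through the following lemma.

\begin{lem}[Noise Statistics]\label{Noise}
Given the past, the noise in \eqref{update} has these properties.
\begin{enumerate}
\item $\E_n[\bxi_n]=\mathbf{0}$ and $\E_n\|\bxi_n\|^2\le 2c\Vmax$.
\item For each unit vector $\bv$, the projection $\langle\bv,\bxi_n\rangle$ has the law of $Y+\sqrt{\Vmin/2}\,Z'$, where $Y$ has mean zero and $Z'\sim\mathcal{N}(0,1)$ is independent of $Y$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

\section{Convergence Analysis for AirPCA}\label{Analysis}

\subsection{Definitions and Assumptions}

\begin{defn}[Region Types]
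Given $\epsilon,\gamma>0$, the \emph{non-stationary region} and the \emph{saddle region} are
\begin{equation*}
\Rns=\{\w:\|g(\w)\|\ge\epsilon\},\qquad
\Rsa=\{\w:\|g(\w)\|<\epsilon,\ \lambda_{\min}(\mathcal{H}(\w))\le-\gamma\}.
\end{equation*}
\end{defn}

\begin{assumption}[Error Function]\label{A2}
There are positive constants $B,C,\beta,\chi$ such that the following hold.
\begin{enumerate}
\item (Boundedness) $|F|\le B$ and $\|g\|\le C$ everywhere.
\item (Smoothness) $g$ is $\beta$-Lipschitz and $\mathcal{H}$ is $\chi$-Lipschitz.
\item (Strict saddle) Every point outside $\Rns\cup\Rsa$ belongs to the optimum region $\Rop$.
\end{enumerate}
\end{assumption}

These hypotheses are taken from \cite{AirPCA}. The global bounds are an idealization of the PCA error, which is a quartic polynomial, and we keep them as assumptions. In \cite{AirPCA}, the set $\Rop$ is a neighborhood of the minimizer on which $F$ is strongly convex. We use neither this description nor the formula for $F$. The results hold for any function and any measurable set $\Rop$ satisfying Assumption~\ref{A2}.

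Theorem~3 of \cite{AirPCA} concerns sufficiently small step-sizes, with the conditions written as $\mu\ll1/(c\Vmax)$ and $\mu<\epsilon^2/(4\beta c\Vmax)$. We keep the second condition and make the first explicit:
\begin{equation}\label{step}
\mu\le\min\bigg\{\frac{1}{10\beta},\ \frac{a^2\gamma^3\Vmin}{96\beta^2c^2\Vmax^2}\bigg\},\qquad
\mu<\frac{\epsilon^2}{4\beta c\Vmax},\qquad\text{where }
a=\min\bigg\{\frac{\gamma}{20\chi},\ \frac{B}{C+\epsilon}\bigg\}.
\end{equation}

\begin{rem}[Small Step-Size]
The threshold behind ``$\ll$'' depends on the problem constants in \cite{AirPCA} as well. The proof there uses $\mu\le1/\beta$, discards Taylor remainders proportional to $\chi$, and takes $16c(\Vmax/\Vmin)\sqrt{\mu\log(1/\mu)}\le\epsilon$. Moreover, a universal threshold would impose no restriction. Replacing $(F,\bxi_n,\mu)$ by $(tF,t\bxi_n,\mu/t)$ preserves the path and the claimed bound, but multiplies $\mu c\Vmax$ by $t$.
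\end{rem}

\subsection{Characterizing Gradient Descent in a Single Round}

\subsubsection{The escape function}
We first smooth the absolute value at the scale of the channel noise. With $Z\sim\mathcal{N}(0,1)$, set
\begin{equation*}
s=\sqrt{\mu\gamma\Vmin/6},\qquad h(u)=\E|u+sZ|.
\end{equation*}
The function $h$ is even, convex and $1$-Lipschitz, and
\begin{equation}\label{hbounds}
s\sqrt{2/\pi}=h(0)\le h(u)\le|u|+s .
\end{equation}
For each $\y\in\Rsa$, choose a unit eigenvector $\bv_{\y}$ of $\mathcal{H}(\y)$ for its least eigenvalue $-\lambda_{\y}$, so that $\gamma\le\lambda_{\y}\le\beta$. The gradient component along $\bv_{\y}$, linearized at $\y$, is
\begin{equation*}
u_{\y}(\w)=\langle\bv_{\y},g(\y)\rangle-\lambda_{\y}\langle\bv_{\y},\w-\y\rangle .
\end{equation*}
Since $\mathcal{H}$ is $\chi$-Lipschitz, Taylor's formula gives, for all $\w$,
\begin{equation}\label{taylor}
\big|\langle\bv_{\y},g(\w)\rangle-u_{\y}(\w)\big|\le\frac{\chi}{2}\|\w-\y\|^2 .
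\end{equation}

\begin{defn}[Escape Function]
Let
\begin{equation*}
\psi_{\y}(\w)=h\big(u_{\y}(\w)\big)-\chi\|\w-\y\|^2,\qquad
\Psi(\w)=\max\Big\{0,\ \sup_{\y\in\Rsa}\psi_{\y}(\w)\Big\},
\end{equation*}
with $\Psi=0$ if $\Rsa$ is empty.
\end{defn}

As a supremum of continuous functions, $\Psi$ is lower semicontinuous and hence measurable. It satisfies
\begin{equation}\label{Psibounds}
0\le\Psi\le C+s\quad\text{everywhere},\qquad \Psi\ge s\sqrt{2/\pi}\quad\text{on }\Rsa .
\end{equation}
The upper bound follows from \eqref{hbounds} and \eqref{taylor}. The bound on $\Rsa$ follows from \eqref{hbounds} by taking $\y=\w$.

\begin{lem}[Growth of the Escape Function]\label{Growth}
If $\mu\le1/\beta$, then in every round
\begin{equation}\label{growth}
\E_n[\Psi(\w_{n+1})]\ge(1+\mu\gamma)\Psi(\w_n)-\frac{3\mu\chi}{\gamma}\|g(\w_n)\|^2-2\mu^2\chi c\Vmax .
\end{equation}
\end{lem}
\begin{proof}
See Appendix B.
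\end{proof}

Each part of the definition has one role. Negative curvature multiplies $u_{\y}$ by $1+\mu\lambda_{\y}$, up to the error in \eqref{taylor}. Channel noise widens the Gaussian inside $h$ by at least the same factor, so $h(u_{\y})$ grows even when $u_{\y}=0$. The quadratic penalty pays for the error in \eqref{taylor} at every distance, so the path does not have to be localized. The supremum allows the reference point $\y$ to change between rounds at no cost.

\subsubsection{Descent in non-stationary and saddle regions}
We measure progress by the \emph{corrected error} $\Phi=F-a\Psi$, with $a$ as in \eqref{step}.

\begin{theo}[Descent Speed outside the Optimum Region]\label{Speed}
Let $\mu$ satisfy \eqref{step}, and put $\theta=\min\{\epsilon^2,a\gamma s\}$. Then $\theta\ge4\mu\beta c\Vmax$ and $-2B\le\Phi\le B$. Moreover, whenever $\w_n\in\Rns\cup\Rsa$,
\begin{equation}\label{speed}
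\E_n[\Phi(\w_n)-\Phi(\w_{n+1})]\ge\frac{\mu\theta}{2}.
\end{equation}
\end{theo}
\begin{proof}
See Appendix C.
\end{proof}

The term $\epsilon^2$ in $\theta$ comes from the slope in a non-stationary region. The term $a\gamma s$ comes from a saddle region and is proportional to $\sqrt{\Vmin}$. Thus, as long as \eqref{step} holds, stronger channel noise raises the guaranteed speed near saddle points. This is the accelerating effect identified in \cite{AirPCA}.

\subsubsection{Convergence likelihood}
Define the constants of \cite{AirPCA},
\begin{equation*}
N_{\max}=\frac{1}{2\mu\gamma}\log\Big(6c\frac{\Vmax}{\Vmin}+1\Big),\qquad
\rho=\min\bigg\{\frac{2\beta c}{\gamma}\log\Big(6c\frac{\Vmax}{\Vmin}+1\Big),\ 1\bigg\}.
\end{equation*}

\begin{theo}[Convergence of AirPCA]\label{Main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $\mu$ satisfy \eqref{step}, and let $\w_0$ be arbitrary. The entrance time $\tau=\inf\{n\ge0:\w_n\in\Rop\}$ satisfies
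\begin{equation}\label{mean}
\E[\tau]\le\frac{6B}{\mu\theta}.
\end{equation}
Consequently, for every positive integer $m$ and every number of rounds $N\ge mN_{\max}$, the event $\mathcal{E}_N=\{\tau\le N-1\}$ has probability
\begin{equation}\label{main}
\Pr(\mathcal{E}_N)\ge1-\frac{12B}{(m+1)\mu\rho\Vmax}.
\end{equation}
\end{theo}
\begin{proof}
See Appendix D.
\end{proof}

Inequality \eqref{main} is Theorem~3 of \cite{AirPCA}. With the other parameters fixed, it becomes informative after order $\mu^{-2}$ rounds, whereas \eqref{mean} is of order $\mu^{-3/2}$. We do not claim that this order is optimal. Sharper complexity bounds for perturbed SGD with sub-Gaussian noise are proved in \cite{Jin}.

\section{Concluding Remarks}\label{Conclusion}

The convergence theorem for AirPCA follows from one inequality about one round, once the error is corrected by the escape function. The correction serves only the analysis, and the algorithm is unchanged. Since the system enters only through Lemma~\ref{Noise}, the proof applies to any SGD recursion under Assumption~\ref{A2} whose noise is unbiased, has bounded variance, and contains an independent isotropic Gaussian component. The Gaussian law of that component is used in an essential way, and in AirPCA the channel supplies it.

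\section{Appendix}

\subsection{Proof of Lemma \ref{Noise}}

All laws in this proof are conditional on the past. Fix an entry $i$, and write $J=|\mathcal{K}_i|$ and $\delta_k=[\boldsymbol{\Delta}_k]_i$. Given $J$ and the data noise, $\mathcal{K}_i$ is a uniformly random set of $J$ devices. Since $\sum_k\delta_k=0$, the sum $\sum_{k\in\mathcal{K}_i}\delta_k$ has mean zero. Its second moment is at most $\frac{J}{K}\sum_k|\delta_k|^2$, because the cross terms contribute a nonnegative multiple of $\sum_{k\ne l}\delta_k\overline{\delta_l}=-\sum_k|\delta_k|^2$. Hence $\E_n[\bxi_n]=\mathbf{0}$ and
\begin{equation}\label{entry}
\E_n\big|[\bxi_n]_i\big|^2\le\kappa^2\,\E[J^{-1}]+\frac{\nu^2\sigma^2}{P_{\min}}\,\E[J^{-2}].
\end{equation}
We bound these moments by shifting the binomial index, as is done in \cite{AirPCA}. Let $b_K(j)=\binom{K}{j}\zeta^j(1-\zeta)^{K-j}$. For $p\in\{1,2\}$ and $1\le j\le K$,
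\begin{equation*}
b_{K+p}(j+p)=b_K(j)\,\zeta^p\prod_{l=1}^p\frac{K+l}{j+l}\ge\frac{(K\zeta)^p}{(p+1)!}\cdot\frac{b_K(j)}{j^p}.
\end{equation*}
The left side sums over $j$ to at most $1-b_K(0)$, since $p+1$ successes in $K+p$ trials require a success among the first $K$. Dividing by $1-b_K(0)$ gives $\E[J^{-p}]\le(p+1)!/(K\zeta)^p$. So \eqref{entry} is at most $2\Vmax$, and summing over $i$ proves part 1).

Given all active sets and the data noise, $\langle\bv,\bxi_n\rangle$ is Gaussian, with some mean $M$ and variance $\omega^2$. The real coordinates of $\bxi_n$ are then independent, each with variance at least $\Vmin/2$, so $\omega^2\ge\Vmin/2$. Part 2) follows with $Y=M+\sqrt{\omega^2-\Vmin/2}\,Z''$, where $Z''$ is a further independent standard Gaussian. The mean of $Y$ is zero by part 1). \hfill$\square$

\subsection{Proof of Lemma \ref{Growth}}

Condition on the past. If $\Psi(\w_n)=0$, the claim follows from $\Psi\ge0$. Otherwise, fix any $\y\in\Rsa$ with $\psi_{\y}(\w_n)>0$, and abbreviate
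\begin{equation*}
\bv=\bv_{\y},\qquad\lambda=\lambda_{\y},\qquad u=u_{\y}(\w_n),\qquad r=\|\w_n-\y\|,\qquad g=g(\w_n).
\end{equation*}
Note that $\mu\gamma\le\mu\lambda\le1$. By \eqref{update} and \eqref{taylor},
\begin{equation}\label{recursion}
u_{\y}(\w_{n+1})=u+\mu\lambda\langle\bv,g+\bxi_n\rangle=(1+\mu\lambda)u+\mu\lambda\langle\bv,\bxi_n\rangle+\mu\lambda e,\qquad|e|\le\frac{\chi r^2}{2}.
\end{equation}
Decompose $\langle\bv,\bxi_n\rangle$ as in Lemma~\ref{Noise}. Its Gaussian part, multiplied by $\mu\lambda$, adds to the Gaussian in the definition of $h$. Their sum has variance
\begin{equation*}
t^2=s^2+\mu^2\lambda^2\Vmin/2\ge(1+3\mu\lambda)s^2\ge(1+\mu\lambda)^2s^2 .
\end{equation*}
Therefore
\begin{equation}\label{scalar}
\E_n\big[h\big((1+\mu\lambda)u+\mu\lambda\langle\bv,\bxi_n\rangle\big)\big]
=\E\big|(1+\mu\lambda)u+\mu\lambda Y+tZ\big|
\ge\E\big|(1+\mu\lambda)u+tZ\big|
\ge(1+\mu\lambda)h(u).
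\end{equation}
The first inequality is Jensen's, applied to $Y$. The second holds because, for fixed $b$, the function $t\mapsto\E|b+tZ|$ is even and convex, hence nondecreasing for $t\ge0$.

Since $h$ is $1$-Lipschitz, \eqref{recursion} and \eqref{scalar} give
\begin{equation}\label{gain}
\E_n\big[h(u_{\y}(\w_{n+1}))\big]\ge h(u)+\mu\lambda\Big(h(u)-\frac{\chi r^2}{2}\Big)\ge h(u)+\mu\gamma\Big(h(u)-\frac{\chi r^2}{2}\Big).
\end{equation}
The last step uses $h(u)>\chi r^2$, which is the condition $\psi_{\y}(\w_n)>0$. For the penalty, Lemma~\ref{Noise} gives
\begin{equation}\label{penalty}
\E_n\|\w_{n+1}-\y\|^2\le(r+\mu\|g\|)^2+2\mu^2c\Vmax
\le\Big(1+\frac{\mu\gamma}{2}\Big)r^2+\frac{3\mu}{\gamma}\|g\|^2+2\mu^2c\Vmax ,
\end{equation}
where we used $2r\|g\|\le\gamma r^2/2+2\|g\|^2/\gamma$ and $\mu\le1/\gamma$. Subtracting $\chi$ times \eqref{penalty} from \eqref{gain} yields
\begin{equation*}
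\E_n[\Psi(\w_{n+1})]\ge\E_n[\psi_{\y}(\w_{n+1})]\ge(1+\mu\gamma)\psi_{\y}(\w_n)-\frac{3\mu\chi}{\gamma}\|g\|^2-2\mu^2\chi c\Vmax .
\end{equation*}
Taking the supremum over such $\y$ proves \eqref{growth}. \hfill$\square$

\subsection{Proof of Theorem \ref{Speed}}

Put $Q=\mu\beta c\Vmax$. The conditions \eqref{step} say exactly that $\mu\beta\le0.1$, $4Q\le a\gamma s$ and $4Q<\epsilon^2$. In particular $\theta\ge4Q$. Smoothness of $F$ and Lemma~\ref{Noise} give the ordinary descent inequality
\begin{equation}\label{descent}
\E_n[F(\w_n)-F(\w_{n+1})]\ge\mu\|g(\w_n)\|^2-\frac{\beta\mu^2}{2}\big(\|g(\w_n)\|^2+2c\Vmax\big)
\ge\mu\big(0.95\|g(\w_n)\|^2-Q\big).
\end{equation}
If $\Rsa$ is empty, then $\Phi=F$ and this already proves the theorem.

Otherwise $\gamma\le\beta$, so $s^2\le Q\le\epsilon^2$. By \eqref{Psibounds}, $0\le a\Psi\le a(C+\epsilon)\le B$, and hence $-2B\le\Phi\le B$. Now add $a$ times \eqref{growth} to \eqref{descent}. Since $3a\chi/\gamma\le0.15$ and $2a\chi\le0.1\beta$,
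\begin{equation*}
\E_n[\Phi(\w_n)-\Phi(\w_{n+1})]\ge\mu\big(0.8\|g(\w_n)\|^2+a\gamma\Psi(\w_n)-1.1Q\big).
\end{equation*}
The first two terms in the parentheses are nonnegative. In $\Rns$ the first is at least $0.8\theta$. In $\Rsa$ the second is at least $\sqrt{2/\pi}\,\theta\ge0.79\theta$, by \eqref{Psibounds}. As $1.1Q\le0.275\theta$, inequality \eqref{speed} holds in both regions. \hfill$\square$

\subsection{Proof of Theorem \ref{Main}}

This is the standard drift argument. The event $\{\tau>n\}$ is determined by the past, and on it $\w_n\in\Rns\cup\Rsa$. Multiply \eqref{speed} by its indicator, take expectations, and sum over $0\le n<T$:
\begin{equation*}
\frac{\mu\theta}{2}\,\E[\min\{\tau,T\}]\le\Phi(\w_0)-\E\big[\Phi(\w_{\min\{\tau,T\}})\big]\le3B .
\end{equation*}
Letting $T\to\infty$ proves \eqref{mean}. By definition $\rho\le4\mu\beta cN_{\max}$, so $\theta N\ge4\mu\beta c\Vmax\cdot mN_{\max}\ge m\rho\Vmax$. Markov's inequality and $m+1\le2m$ now give
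\begin{equation*}
1-\Pr(\mathcal{E}_N)=\Pr(\tau\ge N)\le\frac{6B}{\mu\theta N}\le\frac{6B}{m\mu\rho\Vmax}\le\frac{12B}{(m+1)\mu\rho\Vmax},
\end{equation*}
which is \eqref{main}. \hfill$\square$

\end{document}
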